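# How Much Reward History Does Fairness Need? Optimal Finite-State Reward Adjustment for Actor-Critic Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Actor-critic learning can be steered toward an α-fair allocation by multiplying each user's reward by a weight computed from past rewards. The usual statistic is one average per user, which on a grid takes a number of states exponential in the number K of users. We determine how few states such a statistic can have. We require that, in every one-state problem with mean rewards at least δ, where 0 < δ ≤ 1/(8K), each policy that is optimal for its own adjusted reward has welfare within a factor e^ε of the optimum. For a positive integer α and ε = 0, the minimum is exactly α(K−1)+1. For any other finite α > 0, no finite number of states achieves ε = 0, and the minimum is (1+o(1))·K ln(1/δ) ln(1/ε)/(4π²) when ln K ≪ ln(1/δ) ≪ ln(1/ε). For max-min fairness with nonnegative weights and 0 < ε ≤ 1/6, it is (1+o(1))·K ln K/ε as K → ∞. When updated at speed κ, the same statistics work in every finite ergodic MDP, for policies with rates at least δ, with an additional error O(κ). Our bounds count states, not samples.**

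## I. Introduction

Network controllers are commonly asked to maximize an α-fair utility of their users' average rates [2]. This objective is not a sum of per-step rewards, so standard reinforcement learning does not apply to it directly. Chen, Wang and Lan [1] proposed to multiply each reward by a weight $\phi(h_t)$, where $h_t$ is a statistic of past rewards, and to run actor-critic on the result. They argue that some record of the past is necessary, and their Fairness Actor-Critic (FAC) algorithm records all $K$ running averages.

This paper asks how small that record can be. Its size matters because the analysis in [1] goes through the chain of pairs $(s_t,h_t)$, as do other treatments of history-dependent fairness [4], [5]. Storing each average at $b$ levels multiplies the state space by $b^K$.

To see that far less may suffice, place the users on a line and give one of them a token. Count only the holder's reward, and let holder $k$ pass the token to each neighbor with probability $r_{k,t}/2$. If rewards are i.i.d. with means $x_1,\dots,x_K$, detailed balance shows that user $k$ holds the token for a fraction of time proportional to $1/x_k$. These are the weights of proportional fairness. No rate is ever estimated, and the whole network stores $\lceil\log_2K\rceil$ bits. The scheme works because the weights need only be correct on average, and only up to a common factor.

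We determine how far this idea extends, for the fairness criterion of Section III and a rate floor $\delta\le1/(8K)$.

- For integer α, exact fairness takes exactly $\alpha(K-1)+1$ states. For other finite α it is impossible (Theorem 1).
- For non-integer α, we give upper and lower bounds with the same leading term, $K\ln(1/\delta)\ln(1/\epsilon)/(4\pi^2)$, when $\ln K\ll\ln(1/\delta)\ll\ln(1/\epsilon)$. The leading constant does not depend on α (Theorem 2).
- For max-min fairness with nonnegative weights and $\epsilon\le1/6$, the answer is $\Theta(K\ln K/\epsilon)$, with leading constant 1 as $K\to\infty$ (Theorem 3).
- The constructions carry over to finite ergodic MDPs, up to an error proportional to their speed. No extra states are needed (Theorem 4).

## II. Related Work

**Reward History for Fairness.** Weighting by the marginal utility of an average rate goes back to proportional-fair scheduling [3]. Alamdari et al. [4] make history-dependent fairness Markovian by adding memory. Kumar and Yeoh [5] discount the past and obtain a horizon-independent grid, whose size is exponential in $K$. These two works let the policy read the memory and evaluate realized allocations. We keep the setting of [1], where memory only adjusts rewards. Ganesh and Aggarwal [6] use multilevel Monte Carlo to make the bias of estimated marginal utilities small. For integer α and i.i.d. rewards, our weights have no bias in direction at all.

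**Inference with Finite Memory.** Leighton and Rivest [7] used the Markov chain tree theorem to bound the squared error of finite-state estimators; see the survey [8]. Lemma 3 borrows their device. A related bound on the sensitivity of a chain by its size appears in [12]. Mossel and Peres [9] showed that finite automata turn a $p$-coin into an $f(p)$-coin only for rational $f$, which parallels the impossibility part of Theorem 1. Morina et al. [10] realize rational functions as stationary laws of reversible chains. Our path construction is a chain of that kind, and its two-state case resembles the play-the-winner rule [11]. We are not aware of earlier bounds on the number of states needed for fair reward adjustment.

**Rational Approximation.** Approximating one fractional power by rational functions is classical, as is the alternation argument of de la Vallée Poussin [14]. We use the standard trapezoidal-rule construction [13]. The new step in Theorem 2 is to prove that the costs of $K$ users add, with no loss in the constant, although the users share the states and the common factor is arbitrary.

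## III. Problem Formulation

We consider a finite MDP with $K\ge2$ users in which every stationary policy induces an irreducible, aperiodic chain. Given $(s_t,a_t)$, a reward vector $r_t\in[0,1]^K$ with mean $\bar r(s_t,a_t)$ and the next state are drawn independently. Let $x_\pi$ be the vector of long-run average rewards under policy π.

For $0<\alpha<\infty$, let $U(x)=x^{1-\alpha}/(1-\alpha)$, with $U=\ln$ for $\alpha=1$. We measure welfare by the equivalent common rate
$$W(x)=U^{-1}\Big(\frac1K\sum_kU(x_k)\Big),$$
and set $W(x)=\min_kx_k$ for $\alpha=\infty$. The function $W$ is concave and homogeneous of degree one. For finite α it ranks policies as $\sum_kU(x_k)$ does.

An *$n$-state tracker* consists of an $n\times n$ stochastic matrix $M(r)$, depending measurably on $r\in[0,1]^K$, and a weight vector $\phi(h)\in[0,\infty)^K$ for each state $h$. It produces the adjusted reward and its next state by
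$$\hat r_t=\langle\phi(h_t),r_t\rangle,\qquad h_{t+1}\sim M(r_t)(h_t,\cdot).$$
As in FAC, the actor and the critic receive $\hat r_t$ but do not observe $h_t$.

Suppose that rewards are i.i.d. with law ν. The tracker is then a Markov chain with matrix $\int M\,d\nu$. For any stationary law μ of this chain, we call $w=\sum_h\mu(h)\phi(h)$ a *mean weight* of ν. To the learner, an action with mean reward $y$ is worth $\langle w,y\rangle$.

**Definition.** A tracker is *$(\epsilon,\delta)$-fair* if, for every ν with mean $x\in[\delta,1]^K$, every mean weight $w$ of ν, and every $y\in[\delta,1]^K$,
$$\langle w,y\rangle\le\langle w,x\rangle\quad\Longrightarrow\quad W(y)\le e^\epsilon W(x).\tag{1}$$
We write $N_\alpha(K,\epsilon,\delta)$ for the least number of states of such a tracker.

Condition (1) says that in every one-state MDP with mean rewards at least δ, a policy that is optimal for its own adjusted reward is nearly optimal for $W$. Indeed, if (1) fails, take one action with law ν and another with reward $y$. A learner playing the first sees no gain in switching, yet loses more than a factor $e^\epsilon$. Thus (1) is necessary for a tracker meant to work in all MDPs, and Section IV-E shows that our constructions extend to all of them.

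Throughout, $0<\delta\le1/(8K)$. A positive rate floor is also assumed in [1].

## IV. Fair Trackers and Analysis

### A. Weights, Welfare and States

The first two lemmas show that, for finite α, fairness amounts to $w_k$ being nearly proportional to $x_k^{-\alpha}$.

**Lemma 1.** *Let $\alpha<\infty$ and $w_k=x_k^{-\alpha}e^{g_k}$, with $\max_kg_k-\min_kg_k\le\gamma$. Then, for all $y\ge0$,*
$$\frac{W(y)}{W(x)}\le e^{\gamma^2/(8\alpha)}\,\frac{\langle w,y\rangle}{\langle w,x\rangle}.\tag{2}$$

*Proof.* Let $p$ be the probability vector proportional to $(x_k^{1-\alpha})_k$. Put $\Lambda(s)=\ln\sum_kp_ke^{sg_k}$ and $\sigma=1-1/\alpha$. By concavity, homogeneity and the first-order condition, $W(y)/\langle w,y\rangle$ is maximized at $y_k=x_ke^{-g_k/\alpha}$. At this point
$$\ln\frac{W(y)\langle w,x\rangle}{W(x)\langle w,y\rangle}=\Lambda(1)-\frac{\Lambda(\sigma)}{\sigma},$$
where the quotient means $\Lambda'(0)$ if $\sigma=0$. Since $\Lambda''$ is the variance of a variable with range at most γ, it is at most $\gamma^2/4$. Hence $\Lambda(s)/s=\int_0^1\Lambda'(vs)\,dv$ has derivative at most $\gamma^2/8$. The claim follows from $1-\sigma=1/\alpha$. □

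**Lemma 2.** *Let $\alpha<\infty$, and let $0<\eta\le1$ satisfy $\eta^2\delta^{2\alpha+1}>10(1+\alpha)K\epsilon$. Suppose that an $(\epsilon,\delta)$-fair tracker has mean weight $w$ for a law with mean $x\in[2\delta,1/(2K)]^K$. Then the numbers $v_k=w_kx_k^\alpha$ satisfy $0<v_j<(1+\eta)v_k$ for all $j,k$.*

*Proof.* Fix $j\ne k$ and put $\tau=\eta\delta^{\alpha+1}/(5+5\alpha)$. Obtain $y$ from $x$ by adding $(1+\eta)\tau x_k^\alpha$ to coordinate $k$ and subtracting $\tau x_j^\alpha$ from coordinate $j$. Then $y\in[\delta,1]^K$ and $\sum_iy_i<1$. Taylor's theorem gives
$$\sum_iU(y_i)-\sum_iU(x_i)\ge\tau\eta-\tfrac52\alpha\delta^{-\alpha-1}\tau^2\ge\tau\eta/2.$$
The left side equals $K\int_{W(x)}^{W(y)}z^{-\alpha}dz$, which is at most $K\delta^{-\alpha}\ln(W(y)/W(x))$. The assumption on η therefore gives $W(y)>e^\epsilon W(x)$.

By (1), $\langle w,y-x\rangle>0$, that is, $(1+\eta)v_k>v_j$. Exchanging $j$ and $k$ gives $(1+\eta)^2v_k>v_k$, so $v_k>0$. □

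For $x>0$ with $\sum_kx_k<1$, put $x_0=1-\sum_kx_k$. Let $\nu_x$ give mass $x_k$ to the unit vector $e_k$ and mass $x_0$ to $e_0=0$. This law describes a channel that serves at most one user per slot.

**Lemma 3.** *For every $n$-state tracker there are homogeneous polynomials $Y_1,\dots,Y_K$ in $(x_0,\dots,x_K)$, with nonnegative coefficients and a common degree $d\le n-1$, such that a positive multiple of $(Y_1,\dots,Y_K)$ is a mean weight of $\nu_x$ for every such $x$.*

*Proof.* The transition matrix is $\sum_{k=0}^Kx_kM(e_k)$, and its pattern of positive entries does not depend on $x$. Fix a closed communicating class. By the Markov chain tree theorem [15], the stationary probability of $h$ in this class is proportional to $T_h$. Here $T_h$ is the sum, over spanning trees of the class directed toward $h$, of the product of the transition probabilities on their edges. Every tree has the same number $d\le n-1$ of edges. Take $Y_k=\sum_hT_h\phi_k(h)$. □

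### B. Exact Fairness

For a positive integer α, the *path tracker* has states $0,1,\dots,\alpha(K-1)$, and user $k$ sits at position $\alpha(k-1)$. Each edge between users $k$ and $k+1$ is crossed to the right with probability $r_k/2$ and to the left with probability $r_{k+1}/2$. Otherwise the token stays put. The weight is $e_k$ at the position of user $k$ and zero elsewhere.

**Theorem 1.** *If α is a positive integer, then for $\epsilon=0$ and all sufficiently small $\epsilon>0$,*
$$N_\alpha(K,\epsilon,\delta)=\alpha(K-1)+1.$$
*If $\alpha\in(0,\infty)$ is not an integer, no finite tracker is $(0,\delta)$-fair.*

*Proof.* For the path tracker, detailed balance gives $\mu(i+1)/\mu(i)=x_k/x_{k+1}$ on each edge between users $k$ and $k+1$. The states on that segment thus have masses $x_k^{i-\alpha}x_{k+1}^{-i}/Z$ for $i=0,\dots,\alpha$, where $Z$ normalizes. Consequently
$$w_k=x_k^{-\alpha}/Z,\qquad\sum_kx_k^{-\alpha}\le Z\le\alpha\sum_kx_k^{-\alpha},\tag{3}$$
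where the last bound is the weighted AM–GM inequality. Lemma 1 with $\gamma=0$ proves exact fairness.

Conversely, suppose that for arbitrarily small $\epsilon\ge0$ there is an $(\epsilon,\delta)$-fair tracker with at most $n$ states. Take its polynomials from Lemma 3 and substitute $x_0=1-\sum_kx_k$. They are nonzero by Lemma 2, so we may scale their joint coefficient vector to unit length. Let $\epsilon\to0$ along a subsequence on which the coefficients converge. By Lemma 2, the limits have degree at most $n-1$ and satisfy
$$Y_1x_1^\alpha=Y_2x_2^\alpha=\dots=Y_Kx_K^\alpha\quad\text{on }[2\delta,1/(2K)]^K.$$
At least one limit is a nonzero polynomial, so all of them are.

Fixing $x_2,\dots,x_K$ generically shows that $x_1^\alpha$ agrees with a rational function on an interval. The logarithmic derivative of a rational function has integer residues, so α is an integer. The displayed equations are then polynomial identities. Hence $\prod_{j\ge2}x_j^\alpha$ divides $Y_1$, and $n-1\ge\alpha(K-1)$. □

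By (3), the path tracker passes a user's reward to the learner in at least a fraction $1/\alpha$ of the steps. Exactness is therefore not bought by making the signal vanish.

### C. Non-Integer α

Write $\alpha=\ell+\beta$, with $\ell\ge0$ an integer and $0<\beta<1$. Constants in this subsection depend only on α. We first construct an approximation of $x^{-\alpha}$ whose error is almost a pure oscillation. Its small amplitude gives the upper bound, and its many sign changes give the lower bound.

**Lemma 4.** *There is $L_0$ such that, for all $L\ge L_0$ and $0<a<1$, there are a phase ϑ, an amplitude $A\in[\sin(\pi\beta)e^{-L},5e^{-L}]$, and a function*
$$R(x)=x^{-\ell}\sum_{i=1}^m\frac{c_i}{x+\xi_i},\qquad c_i,\xi_i>0,$$
*with $\ell+m\le D(a,L):=\frac{L}{2\pi^2}\ln\frac1a+3L$ and*
$$\Big|x^\alpha R(x)-1-A\cos\Big(\frac L\pi\ln x+\vartheta\Big)\Big|\le\frac A{20}\qquad(a\le x\le1).\tag{4}$$
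*In particular, $|x^\alpha R(x)-1|\le6e^{-L}$ on $[a,1]$.*

*Proof.* Put $\Delta=2\pi^2/L$ and
$$\psi(v)=\frac{\sin\pi\beta}{\pi}\,\frac{e^{(1-\beta)v}}{1+e^v},\qquad T(x)=\Delta\,\frac{\sin\pi\beta}{\pi}\sum_{j\in\mathbb Z}\frac{e^{(1-\beta)j\Delta}}{x+e^{j\Delta}}.$$
The function ψ is a Schwartz function. Euler's integral $\int_{\mathbb R}e^{zv}(1+e^v)^{-1}dv=\pi/\sin\pi z$, valid for $0<\operatorname{Re}z<1$, shows that its Fourier transform satisfies
$$\hat\psi(0)=1,\qquad|\hat\psi(\omega)|=\frac{\sin\pi\beta}{\sqrt{\sin^2\pi\beta+\sinh^2\pi\omega}}.$$
By Poisson summation,
$$x^\beta T(x)=\Delta\sum_j\psi(j\Delta-\ln x)=1+A\cos\Big(\frac L\pi\ln x+\vartheta\Big)+O(e^{-2L}),$$
where $A=2|\hat\psi(L/\pi)|\sim4\sin(\pi\beta)e^{-L}$.

It remains to make the sum finite. Keep the terms with $a/e\le e^{j\Delta}\le e$. There are at most $(\ln(1/a)+2)/\Delta+1$ of them. The upper and lower tails have the forms
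$$\int\frac{d\sigma_+(\xi)}{1+x\xi}\qquad\text{and}\qquad\frac1x\int\frac{d\sigma_-(\xi)}{1+\xi/x},$$
where $\sigma_+$ and $\sigma_-$ are finite positive measures with infinite support, carried by $(0,1/e)$ and $(0,a/e)$ respectively.

Replace each measure by its Gauss quadrature rule with $J=\lceil L\rceil$ nodes. This rule has positive weights and nodes in the same interval, and it integrates polynomials of degree below $2J$ exactly [16]. For $x\in[a,1]$, each integrand is $1/(1+z)$ with $0\le z\le1/e$ linear in ξ. It is at least $1/2$, and it exceeds its Taylor polynomial of degree $2J-1$ by an amount in $[0,e^{-2J}]$. Each tail therefore changes by a relative amount of at most $2e^{-2L}$.

Multiply the resulting finite sum by $x^{-\ell}$. For large $L$, both (4) and the bound on $\ell+m$ hold. □

We enlarge $L_0$ so that also $6e^{-L}\le1/13$ and $6e^{-2L}\le A/20$.

**Theorem 2.** *For each non-integer $\alpha\in(0,\infty)$ there is a constant $C$ such that, for $0<\epsilon<1$,*
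$$N_\alpha(K,\epsilon,\delta)\le\frac K{4\pi^2}\Big(\ln\frac1\delta+C\Big)\Big(\ln\frac1\epsilon+C\Big).$$
*If moreover $\delta\le K^{-C}$ and $\epsilon\le\delta^C$, then*
$$N_\alpha(K,\epsilon,\delta)\ge\frac K{4\pi^2}\Big(\ln\frac1\delta-C\ln K\Big)\Big(\ln\frac1\epsilon-C\ln\frac1\delta\Big).$$

*Proof of the upper bound.* Take $R$ from Lemma 4 with $a=\delta$. The *star tracker* has a hub and one branch per user. Branch $k$ starts with a path of ℓ states. Its edges are crossed away from the hub with probability $c$ and toward the hub with probability $cr_k$. The end of the path, or the hub if $\ell=0$, carries $m$ leaves. Leaf $i$ is entered with probability $cc_i$ and left with probability $c(r_k+\xi_i)$.

Choose $c>0$ small enough that these probabilities sum to at most one at each state. Give weight $e_k$ to the leaves of branch $k$ and zero to all other states.

By detailed balance, leaf $i$ of branch $k$ has $x_k^{-\ell}c_i/(x_k+\xi_i)$ times the mass of the hub. So $w_k$ is proportional to $R(x_k)$, and Lemma 1 applies with $\gamma=13e^{-L}$. Taking $L=\frac12\ln(1/\epsilon)+C_1$ for a large constant $C_1$ makes $\gamma^2/(8\alpha)\le\epsilon$. The number of states is at most $1+KD(\delta,L)$, as required. □

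*Proof of the lower bound.* We move $x$ around a circle on which the users become poor one at a time. We then compare the tracker with $R$ and count sign changes.

*Step 1: Parameters.* Put $L=\frac12\ln(1/\epsilon)-C_2\ln(1/\delta)$. Let $R$ and $A$ come from Lemma 4 with parameters $(\delta,L)$, and set $\eta=A/20$. Since $K\le1/\delta$, a large constant $C_2$ makes η satisfy the hypothesis of Lemma 2. Taking $C$ large in terms of $C_2$ ensures $L\ge L_0$.

Let $b=1/(4K^3)$, so that $2\delta<b/e$ for large $C$. Let $S$ be the function of Lemma 4 with parameters $(b,2L)$. Then $|x^\alpha S(x)-1|\le\eta$ on $[b,1]$. Since $x^{\ell+1}S(x)$ is increasing, we also have
$$0<S(x)\le2x^{-\alpha-1}\qquad(0<x\le1).\tag{5}$$

*Step 2: The curve.* For $u\in\mathbb R/2\pi\mathbb Z$, set
$$x_k(u)=2\delta+\frac1{4K}\sin^2\frac{u-u_k}2,\qquad u_k=\frac{2\pi k}K.$$
This curve lies in $[2\delta,1/(2K)]^K$. On the arc $|u-u_k|\le\pi/K$, every $j\ne k$ has $x_j\ge b$. On each half of the arc, $x_k$ moves monotonically between $2\delta$ and a value at least $b$.

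Take the polynomials $Y_k$, of degree $d\le n-1$, of an $(\epsilon,\delta)$-fair tracker with $n$ states. With indices modulo $K$, define along the curve
$$F=\sum_{k=1}^Kx_k^{-q}\big(R(x_k)Y_{k+1}-S(x_{k+1})Y_k\big),\qquad q=2+\Big\lceil\ln\frac{8K}{Ab^{\alpha+1}}\Big\rceil.$$
Multiply $F$ by $x_k^q$ and by the denominators of $R(x_k)$ and $S(x_k)$, for all $k$. These factors are positive. The product is a trigonometric polynomial in $u$ of degree at most
$$d'=d+K\big(q+D(\delta,L)+D(b,2L)\big).$$
Unless $F$ vanishes identically, it therefore has at most $2d'$ zeros.

*Step 3: The sign of $F$.* Consider a point of arc $k$ at which $x_k\le b/e$ and $\cos(\frac L\pi\ln x_k+\vartheta)=\pm1$. By Lemma 2, after dividing all $Y_j$ by one positive number, we have $Y_j=v_jx_j^{-\alpha}$ with $1\le v_j\le1+\eta$ at this point. The $k$-th term of $F$ becomes
$$x_k^{-q-\alpha}x_{k+1}^{-\alpha}\Big(v_{k+1}\,x_k^\alpha R(x_k)-v_k\,x_{k+1}^\alpha S(x_{k+1})\Big).$$
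By (4) and the choice of $S$, the bracket is within $6\eta<A/2$ of $\pm A$. This term thus has sign ± and magnitude at least $\frac A2x_k^{-q-\alpha}$.

For $j\ne k$ we have $x_j\ge b$ and $x_{j+1}\ge x_k$. By (4) and (5), the $j$-th term is a difference of two positive numbers, each at most $4b^{-q-\alpha}x_k^{-\alpha-1}$. The total magnitude of these terms, divided by that of the $k$-th term, is at most
$$\frac{8K}A\,b^{-q-\alpha}x_k^{q-1}\le\frac{8K}{Ab^{\alpha+1}}\,e^{1-q}<1.$$
Hence $F$ has the sign of the cosine at this point.

*Step 4: Counting.* On each of the $2K$ half-arcs, $\ln x_k$ sweeps the interval $[\ln2\delta,\ln(b/e)]$, whose length is $\Gamma=\ln(1/\delta)-\ln(8eK^3)$. The alternating extrema of the cosine are $\pi^2/L$ apart. So $F$ has at least $\Gamma L/\pi^2-2$ sign changes inside each half-arc, and Step 2 gives
$$d'\ge K(\Gamma L/\pi^2-2).$$
Both $q$ and $D(b,2L)$ are $O(L\ln K)$. Therefore
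$$\frac dK\ge\frac L{\pi^2}\ln\frac1\delta-\frac L{2\pi^2}\ln\frac1\delta-O(L\ln K)=\frac L{2\pi^2}\Big(\ln\frac1\delta-O(\ln K)\Big).$$
Substituting the value of $L$ completes the proof. □

### D. Max-Min Fairness

Max-min fairness can be approached through a large integer α. The next theorem shows that this route is asymptotically optimal. Its lower bound uses the nonnegativity of the weights.

**Theorem 3.** *For $0<\epsilon\le1/6$ and every $\tau\in[1/4,1)$,*
$$\frac{\tau K}\epsilon\ln\big((1-\tau)K\big)\le N_\infty(K,\epsilon,\delta)\le\frac{K\ln K}\epsilon+2K.$$
*Thus $N_\infty=\Theta(K\ln K/\epsilon)$, and $N_\infty\sim K\ln K/\epsilon$ as $K\to\infty$, uniformly in ε and δ.*

*Proof.* Use the path tracker with exponent $\alpha'=1+\lceil(\ln K)/\epsilon\rceil$. The welfare $W'$ for this exponent satisfies
$$\min_kx_k\le W'(x)\le K^{1/(\alpha'-1)}\min_kx_k\le e^\epsilon\min_kx_k.$$
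Theorem 1 then gives the upper bound.

For the lower bound, take the polynomials of Lemma 3 and put $Y=\sum_kY_k$. Let $s=\epsilon/\tau<\ln2$. Obtain $z^{(k)}$ from $\mathbf 1\in\mathbb R^{K+1}$ by replacing coordinate $k\ge1$ with $e^{-s}$. Normalizing $z^{(k)}$ gives a law $\nu_x$ with $x\in[\delta,1]^K$. Its mean weight $w$ is nonzero, since otherwise (1) fails for the all-ones vector $y$.

Put $p=w_k/\sum_jw_j$. Apply (1) to the vector $y$ all of whose entries equal $\langle w,x\rangle/\sum_jw_j$. This gives $p+(1-p)e^s\le e^\epsilon$. By convexity, $e^\epsilon-1\le\tau(e^s-1)$, so $p\ge1-\tau$. The coefficients of $Y_k$ are nonnegative, and hence
$$Y_k(\mathbf 1)\ge Y_k(z^{(k)})\ge(1-\tau)Y(z^{(k)}).$$

Choose a monomial of $Y$ with probability proportional to its coefficient, and let $g_k$ be its expected degree in variable $k$. Then $\sum_{k\ge1}g_k\le d$, and Jensen's inequality gives $Y(z^{(k)})\ge Y(\mathbf 1)e^{-sg_k}$. Summing over $k$ and using convexity again,
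$$1\ge(1-\tau)\sum_ke^{-sg_k}\ge(1-\tau)Ke^{-sd/K}.$$
Solving for $d$ proves the bound. The two consequences follow by taking $\tau=1/4$ and, for large $K$, $\tau=1-1/\ln K$. □

*Remark 1:* The lower bounds extend to two other forms of memory.

First, suppose the weight is any nonnegative function of the last $d$ reward vectors. Its mean under $\nu_x$ is homogeneous of degree $d$ with nonnegative coefficients. All three lower bounds therefore hold with $d+1$ in place of the number of states.

Second, the lower bounds of Theorems 1 and 2 hold for arbitrary real adjusted rewards $g(h_t,r_t)$. This includes statistics that already contain the current reward, as in [1]. Use $\phi_k(h)=g(h,e_k)-g(h,0)$, and give the competing action in Lemma 2 the law $\nu_y$. Neither proof uses the signs of the coefficients.

### E. Actor-Critic Learning in General MDPs

With Markovian rewards, the tracker and the environment are correlated. We control this by running the tracker at speed $\kappa\in(0,1]$, as in Algorithm 1.

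---
**Algorithm 1** Actor-Critic with a Finite Tracker

1. Initialize the policy parameter θ, the critic $(\rho,V)$ and the tracker state $h_1$.
2. **for** $t=1,2,\dots$ **do**
3. &emsp;Draw $a_t\sim\pi_\theta(\cdot|s_t)$ and observe $r_t$ and $s_{t+1}$.
4. &emsp;Compute the TD error $E_t=\langle\phi(h_t),r_t\rangle-\rho+V(s_{t+1})-V(s_t)$.
5. &emsp;Move ρ and $V(s_t)$ along $E_t$, and move θ along $E_t\nabla_\theta\ln\pi_\theta(a_t|s_t)$.
6. &emsp;With probability κ draw $h_{t+1}\sim M(r_t)(h_t,\cdot)$; otherwise keep $h_{t+1}=h_t$.
7. **end for**
---

Fix an MDP and one of the trackers constructed above, with accuracy ε. Its matrix $M(r)$ is affine in $r$, and $M(x)$ is irreducible for $x>0$. Write $\mu_x$ and $w(x)$ for the corresponding stationary law and mean weight. By Lemma 1, and by the comparison with $W'$ when $\alpha=\infty$, the tracker satisfies (2) with the factor $e^\epsilon$ for all $x\in[\delta,1]^K$.

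For a fixed policy π, take any stationary law of $(s_t,h_t)$ and define
$$w_\pi(s)=\mathbb E[\phi(h_t)\mid s_t=s],\qquad\tilde r_\pi(s,a)=\langle w_\pi(s),\bar r(s,a)\rangle.$$
The policy does not read $h_t$, so $\tilde r_\pi(s,a)$ is the mean adjusted reward observed at $(s,a)$. Constants below may depend on the MDP, the tracker and δ, but not on π or κ.

**Lemma 5.** *If $x_\pi\in[\delta,1]^K$, then $w_\pi(s)=w(x_\pi)+O(\kappa)$ for every $s$. The error is zero if the states are i.i.d. regardless of the actions.*

*Proof.* For an irreducible stochastic matrix $P$ with stationary law $p$, every row vector $v$ satisfies
$$v-(v\mathbf 1)p=v(I-P)(I-P+\mathbf 1p)^{-1}.\tag{6}$$
Let $P_\pi$ and $p_\pi$ be the transition matrix and stationary law of $s_t$. Let $m(s,h)$ be the joint stationary law, with tracker marginal μ.

The tracker moves with probability at most κ, so $m(\cdot,h)(I-P_\pi)=O(\kappa)$. By (6), $m(s,h)=p_\pi(s)\mu(h)+O(\kappa)$. Stationarity of μ, after division by κ, gives
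$$\sum_sm(s,\cdot)\big(M(\mathbb E[r_t\mid s_t=s])-I\big)=0.$$
Since $M$ is affine, $\mu(M(x_\pi)-I)=O(\kappa)$. Applying (6) again gives $\mu=\mu_{x_\pi}+O(\kappa)$, and dividing $m(s,\cdot)$ by $p_\pi(s)$ proves the estimate.

The inverses and $1/p_\pi(s)$ are continuous on the compact set of policies considered, so the constants are uniform. With i.i.d. states, $s_t$ is independent of $h_t$, and both errors vanish. □

Let $G(\theta)$ be the stationary mean of the actor's update in line 5, with θ fixed and the critic at its fixed point. The latter means that $\mathbb E[E_t\mid s_t=s]=0$ for all $s$. Put $f(\theta)=\sum_kU(x_{\pi_\theta,k})$.

**Theorem 4.** *(i) Suppose that $x_\pi\in[\delta,1]^K$ and that π maximizes the average of the reward $\tilde r_\pi$. Then $W(x_{\pi'})\le e^{\epsilon+O(\kappa)}W(x_\pi)$ for every stationary policy $\pi'$.*

*(ii) Let α be a positive integer and use the path tracker. Suppose that the policies $\pi_\theta$ are positive and differentiable in θ, have rates at least δ, and have state-action frequencies with bounded gradients. Then*
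$$G(\theta)=c(\theta)\nabla f(\theta)+O(\kappa),\qquad\frac{\delta^\alpha}{\alpha K}\le c(\theta)\le\frac1K.$$

*(iii) Suppose in addition that $\nabla f$ is Lipschitz. Let $\theta_{i+1}=\theta_i+\lambda\hat G_i$, where $\mathbb E\|\hat G_i-G(\theta_i)\|^2\le\zeta^2$ and $\lambda>0$ is a sufficiently small constant. Then*
$$\frac1T\sum_{i<T}\mathbb E\|\nabla f(\theta_i)\|^2=O\big(1/T+\zeta^2+\kappa^2\big).$$

*The constants in (ii) and (iii) may also depend on the parameterization and on λ. All terms in κ vanish if the states are i.i.d. regardless of the actions.*

*Proof.* (i) Write $w=w(x_\pi)$. By Lemma 5, the average of $\tilde r_\pi$ under any $\pi'$ is $\langle w,x_{\pi'}\rangle+O(\kappa)$. Optimality of π gives $\langle w,x_{\pi'}\rangle\le\langle w,x_\pi\rangle+O(\kappa)$. The function $\langle w(x),x\rangle$ is bounded away from zero on $[\delta,1]^K$, so (2) gives the claim.

(ii) The fixed-point condition is the Poisson equation of $\pi_\theta$ for the reward $\tilde r_{\pi_\theta}$. The average-reward policy gradient theorem [17], applied with this reward held fixed, states that
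$$G(\theta)=\sum_{s,a}\tilde r_{\pi_\theta}(s,a)\,\nabla_\theta\big[p_{\pi_\theta}(s)\pi_\theta(a|s)\big].$$
By Lemma 5, this equals $\sum_kw_k(x_{\pi_\theta})\nabla_\theta x_{\pi_\theta,k}+O(\kappa)$. Now apply (3), with $c=1/Z$.

(iii) Write $\hat G_i=c(\theta_i)\nabla f(\theta_i)+B_i$, so that $\mathbb E\|B_i\|^2=O(\zeta^2+\kappa^2)$. Put $c_*=\delta^\alpha/(\alpha K)$. For small λ, smoothness and Young's inequality give
$$f(\theta_{i+1})\ge f(\theta_i)+\frac{\lambda c_*}2\|\nabla f(\theta_i)\|^2-\lambda\Big(1+\frac1{c_*}\Big)\|B_i\|^2.$$
Sum over $i$ and use the boundedness of $f$. □

*Remark 2:* We do not use the convergence theorem of [1]. Its proof works with the mean adjusted reward $\sum_kx_k^{1-\alpha}$, which is constant for $\alpha=1$ and decreases with the utility for $\alpha>1$. The actor's update treats the weights as constants, so we analyzed that update directly.

## V. Examples

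The following figures are computed from the formulas above, not simulated.

Take two users with i.i.d. rewards, rates $(0.2,0.4)$ and $\alpha=2$. The path tracker has three states with stationary law $(4/7,2/7,1/7)$. Its mean weights are $(4/7,1/7)$, whose ratio is exactly $(0.4/0.2)^2$. By Theorem 1, no two-state tracker is exactly fair for this α.

Table I lists tracker sizes for the experiments of [1], with rewards scaled to $[0,1]$. These environments have correlated rewards, so the trackers would be run at a small speed κ.

| Problem | $K$ | α | Path tracker | Ten-level grid of averages |
|---|---|---|---|---|
| Wireless scheduling | 4 | 1 | 4 | $10^4$ |
| Wireless scheduling | 4 | 2 | 7 | $10^4$ |
| Video streaming | 5 | 1 | 5 | $10^5$ |

Table I: Number of states of the reward statistic.

## VI. Conclusions

The reward history needed for fair reward adjustment is far smaller than a table of average rates, and its size depends on whether α is an integer. Under criterion (1), integer exponents need exactly $\alpha(K-1)+1$ states. Non-integer exponents and max-min fairness admit asymptotically matching bounds in the regimes of Theorems 2 and 3.

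Our learning guarantee concerns the mean update and estimates of it with a given error. We have not bounded the number of samples needed to form those estimates, and a small or slow tracker adds noise. The joint trade-off between states and samples remains open.
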